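# Minimax Complexity of Higher-Order Variance Reduction on Convex Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced methods reuse an old gradient estimate after correcting it for the movement of the iterate. On a closed convex domain, Luo et al. recently obtained $\tilde O(\varepsilon^{-4})$ oracle calls without a correction and $\tilde O(\varepsilon^{-3})$ with sampled Hessians. We determine how much a correction of any order can achieve. For oracles that return noisy derivatives of orders $1,\dots,q$ at feasible points, we identify the minimax cost of finding an $\varepsilon$-stationary point as a function of all noise levels and Lipschitz constants. In polynomial dimension, our bounds match up to one logarithmic factor and an additive $O(\varepsilon^{-2})$ term. A single scalar recursion produces either a stack of estimators that succeeds, or a polynomial on a polytope, with bounded noise, that defeats every randomized algorithm. In particular, objectives of degree $q$ have complexity $\tilde\Theta(\varepsilon^{-3+3^{1-q}})$, so stochastic nonconvex quadratic programming costs $\tilde\Theta(\varepsilon^{-8/3})$. With gradients alone, quadratics already require $\Omega(\varepsilon^{-4})$ calls.

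## 1 Introduction

A stochastic optimization method needs the gradient at a point that keeps moving. Fresh batches are expensive, so most estimators carry old information forward and adjust it after each step. Luo et al. [1] classify estimators by this adjustment and apply them to
$$
\min_{w\in\mathcal W} f(w),\tag{$\dagger$}
$$
where $\mathcal W$ is closed and convex and the oracle is defined on $\mathcal W$. Their Family 1 makes no adjustment and has leading complexity $\tilde O(\Delta L\sigma^2/\varepsilon^4)$. Their Family 3 uses a sampled Hessian and has leading complexity $\tilde O(\Delta\gamma\sigma/\varepsilon^3)$. Here $\Delta$ is the initial gap, $L$ is the smoothness constant, and $\sigma,\gamma$ are the gradient and Hessian noise levels.

The tracked quantity in [1] may lie in any smooth normed space. It can therefore be a Hessian, which then supplies the correction for the gradient. The Hessian can in turn be corrected by a tracked third derivative. We ask how much this stacking gains, and whether any other method gains more.

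Existing lower bounds leave both questions open. With noise level $\sigma_j$ and Lipschitz constant $L_j$ for the $j$-th derivative, the bound of [2, 4] for zero-respecting methods on $\mathbb R^d$ has order
$$
\frac{\Delta\sigma_1^2}{\varepsilon^3}\min\Big\{\min_{j\ge2}(\sigma_j/\sigma_1)^{1/(j-1)},\ \min_{j\ge1}(L_j/\varepsilon)^{1/j}\Big\}.\tag{1}
$$
It vanishes as soon as one derivative is constant or noiseless. Its oracle also relies on rare, very large responses, which the sub-Gaussian assumptions of [1] exclude. Appendix E discusses related work.

**Contributions.**

- **Minimax complexity at every order.** We give an explicit quantity $N^\star$ that governs the complexity of $(\dagger)$; see Main Theorem 4.1. The lower bound covers all randomized algorithms and uses almost surely bounded noise.
- **A hierarchy of exponents.** Polynomial objectives of degrees $2,3,4,\dots$ have exponents $8/3,\ 26/9,\ 80/27,\dots$; see Corollary 5.3.
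- **Limits of the existing corrections.** The Family 1 rate is optimal even for quadratics. The Family 3 rate is optimal for cubics, but not for quadratics; see Table 1.
- **The cost of feasible queries.** The unconstrained $O(\varepsilon^{-7/2})$ gradient complexity for Lipschitz Hessians [5] does not extend to $(\dagger)$. The polynomial hierarchy collapses if infeasible queries are allowed; see Proposition 5.4.

## 2 Preliminaries

We work in Euclidean $\mathbb R^d$ and fix an order $q\ge1$. The constants $c,C>0$ depend only on $q$, and $a\vee b=\max\{a,b\}$.

For a tensor $Z$ of order $j$, let $|Z|$ be the spectral norm of its $d\times d^{j-1}$ unfolding along the first slot. For a symmetric tensor $A$, set
$$
\|A\|=\min\{|Z|:\operatorname{Sym}Z=A\},
$$
where $\operatorname{Sym}$ averages over permutations of the slots. This is the Euclidean norm for vectors and the spectral norm for matrices. For $j\ge3$ it dominates the injective norm used in [2] (Lemma A.1), so our lower bounds also hold in that norm. We write $A[u]$ for the contraction of one slot with $u$.

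**Assumption 2.1 (Smoothness).** The function $f$ is $C^q$ near $\mathcal W$, and a given $w_0\in\mathcal W$ satisfies $f(w_0)-\inf_{\mathcal W}f\le\Delta$. For $1\le j\le q$, $\nabla^jf$ is $L_j$-Lipschitz on $\mathcal W$, with $L_1>0$ and $L_j\ge0$.

**Assumption 2.2 (Sub-Gaussian Derivatives).** A call at $w\in\mathcal W$ draws a fresh $\xi$ and returns symmetric tensors $G_1(w,\xi),\dots,G_q(w,\xi)$. For given $\sigma_j>0$,
$$
\mathbb E\,G_j(w,\xi)=\nabla^jf(w),\qquad \mathbb E\exp\big(\|G_j(w,\xi)-\nabla^jf(w)\|^2/\sigma_j^2\big)\le2 .
$$

For $q=1$ and $q=2$ these are the Euclidean assumptions of Families 1 and 3 in [1], with $(L_1,L_2,\sigma_1,\sigma_2)=(L,\alpha,\sigma,\gamma)$. Algorithms know $\mathcal W$ and all parameters. They may be randomized and are charged only for oracle calls.

**Definition 2.3 (Stationarity).** Let $N_{\mathcal W}(w)$ be the normal cone. A point $w\in\mathcal W$ is *$\varepsilon$-stationary* if
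$$
\mathfrak r(w):=\operatorname{dist}\big(0,\nabla f(w)+N_{\mathcal W}(w)\big)\le\varepsilon .
$$

Our results also hold for the usual projected gradient mapping (Remark C.2). The normalized witness of [1] is the squared norm of a gradient mapping divided by $\|\nabla f(w)\|$. It is at most $\mathfrak r(w)$, so our upper bounds apply to it. We do not claim lower bounds for that witness, which a large normal component of the gradient can make small.

## 3 A Stacked Estimator

Fix a depth $r\le q$ and periods $E_1,\dots,E_r$. We maintain estimates $v_t^{(j)}$ of $\nabla^jf(w_t)$ for $j\le r$.

**The Stacked Recursion.** For $t\ge0$, using fresh samples throughout, let
$$
v_t^{(j)}=\begin{cases}\dfrac1{E_j}\displaystyle\sum_{i=1}^{E_j}G_j(w_t,\xi_{t,j,i}),& E_j\text{ divides }t,\\[3mm] v_{t-1}^{(j)}+\mathcal T_t^{(j)},&\text{otherwise.}\end{cases}\tag{$*$}
$$
Write $u_t=w_t-w_{t-1}$. Below the top level, the correction comes from the higher levels and costs no calls:
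$$
\mathcal T_t^{(j)}=\sum_{k=1}^{r-j}\frac1{k!}\,v_{t-1}^{(j+k)}[u_t]^k\qquad(j<r).
$$
There are two choices at the top.

- **Frozen top.** Set $\mathcal T_t^{(r)}=0$. This is the periodic Family 1 estimator with target $\nabla^rf$.
- **Sampled top** (for $r<q$). Set $\mathcal T_t^{(r)}=G_{r+1}(w_{t-1}+U_tu_t,\xi_t)[u_t]$, with $U_t$ uniform on $[0,1]$. This is the periodic Family 3 estimator, with the random evaluation point used in [10, 4].

**Update.** Given a step length $\eta$, choose
$$
w_{t+1}\in\operatorname*{arg\,min}_{w\in\mathcal W,\ \|w-w_t\|\le\eta}\Big\{\langle v_t^{(1)},w-w_t\rangle+\frac\varepsilon2\|w-w_t\|\Big\}.\tag{2}
$$
Stop and output $w_{t+1}$ as soon as $\|w_{t+1}-w_t\|<\eta$.

### 3.1 Error Dynamics and Admissible Step Lengths

The method travels a distance of order $S:=\Delta/\varepsilon$. Suppose it spends about one call per step. Estimating $\nabla^jf$ to accuracy $\mu_j$ takes about $\sigma_j^2/\mu_j^2$ calls, so a reset is affordable once per distance $\lambda_j=\eta\sigma_j^2/\mu_j^2$. To keep that accuracy between resets, the next derivative must be known to accuracy $\mu_j/\lambda_j$. This motivates the recursion
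$$
\mu_1=\varepsilon,\qquad \lambda_j=\frac{\eta\sigma_j^2}{\mu_j^2},\qquad \mu_{j+1}=\frac{\mu_j}{\lambda_j}\qquad(1\le j\le q).\tag{3}
$$
Eliminating the accuracies gives a cubic map:
$$
\lambda_{j+1}=(\sigma_{j+1}/\sigma_j)^2\lambda_j^3\qquad(j<q).\tag{4}
$$

**Definition 3.1 (Admissible Step Length).** A number $\eta>0$ is *admissible at depth $r$* if $\lambda_1,\dots,\lambda_r\le S$ and at least one of the following holds:
$$
\text{(F)}\quad L_r\le\mu_{r+1},\qquad\qquad \text{(S)}\quad r<q\ \text{ and }\ \sigma_{r+1}\lambda_r\le\sigma_r .
$$
Let $\eta^\star$ be the largest $\eta$ admissible at some depth $r\le q$, and put $N^\star=S/\eta^\star$.

Each $\lambda_j$ is proportional to a positive power of $\eta$, and each $\mu_{j+1}$ to a negative power. Hence $\eta^\star$ exists and is positive. The condition $\lambda_1\le S$ gives $N^\star\ge\sigma_1^2/\varepsilon^2$.

## 4 Minimax Oracle Complexity

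The cost of discretizing the path enters through
$$
R=L_1\Delta+\Delta^2\sum_{r<q}\Big(\frac{L_{r+1}}{\sigma_r}+\frac{L_r^2}{\sigma_r^2}\Big),
$$
which does not depend on $\varepsilon$.

> **Main Theorem 4.1 (Minimax Oracle Complexity).** Let $0<\varepsilon\le c\sigma_1$.
>
> *(i) Lower bound.* There is a polytope $\mathcal W$ in dimension at most $(N^\star)^C$ with the following property. Every algorithm making at most $cN^\star$ calls fails to output an $\varepsilon$-stationary point, with probability greater than $1/3$, on some instance over $\mathcal W$ satisfying Assumptions 2.1 and 2.2. The objective is a polynomial of degree at most $q+1$, and at most $q$ if $L_q=0$. Moreover, $\|G_j-\nabla^jf\|\le\sigma_j/2$ almost surely.
>
> *(ii) Upper bound.* Let $\mathcal W\subseteq\mathbb R^d$ be closed and convex, let Assumptions 2.1 and 2.2 hold, and let $\delta\in(0,1/2)$. If an integer $T$ satisfies
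> $$T\ge C\big(N^\star\log(dT/\delta)+R/\varepsilon^2\big),$$
> then $(*)$ and (2), suitably tuned, output an $\varepsilon$-stationary point with probability at least $1-\delta$, using at most $(2q+1)T$ calls.

The two parts use the same lengths. When $\eta$ is admissible, the $\lambda_j$ are distances between resets. When it is not, they increase by (4), and they become widths of the hard polytope. The proofs are in Appendices B and C.

Part (i) also limits estimation bounds directly, whatever stationarity criterion one prefers. Suppose an estimator keeps the gradient error below $\varepsilon/8$ along adaptive paths of length $5S$, with probability at least $2/3$. Then (2) finds an $\varepsilon$-stationary point by Lemma B.1, so the estimator needs more than $cN^\star$ calls in the worst case.

## 5 Instantiations of the Minimax Bound

In this section $\tilde\Theta$ hides logarithms and refers to the worst case over dimensions bounded by a sufficiently large fixed power of $1/\varepsilon$. The proofs are in Appendix D.

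**Table 1.** Dependence on $\varepsilon$, with all other parameters fixed and logarithms suppressed.

| Sampled derivatives | Objective | Upper bound in [1] | Minimax rate |
|---|---|---|---|
| order 1 | quadratic | $\varepsilon^{-4}$ | $\varepsilon^{-4}$ |
| orders 1, 2 | quadratic | $\varepsilon^{-3}$ | $\varepsilon^{-8/3}$ |
| orders 1, 2 | cubic | $\varepsilon^{-3}$ | $\varepsilon^{-3}$ |
| orders 1, 2, 3 | cubic | $\varepsilon^{-3}$ | $\varepsilon^{-26/9}$ |
| orders $1,\dots,q$ | degree $q\ge2$ | $\varepsilon^{-3}$ | $\varepsilon^{-3+3^{1-q}}$ |

### 5.1 Order 1: Gradients Only

**Corollary 5.1.** For $q=1$,
$$
N^\star=\frac{\sigma^2}{\varepsilon^2}\vee\frac{\Delta L\sigma^2}{\varepsilon^4},
$$
and the lower bound holds for objectives of degree at most two.

Thus no assumption on derivatives of order three or more improves the Family 1 rate. The $O(\varepsilon^{-7/2})$ method of [5] queries extrapolated points, and no method confined to $\mathcal W$ can match it.

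### 5.2 Order 2: Gradients and Hessians

**Corollary 5.2.** For $q=2$,
$$
N^\star=\frac{\sigma^2}{\varepsilon^2}\vee\min\left\{\frac{\Delta L\sigma^2}{\varepsilon^4},\ \ \frac{\Delta\gamma\sigma}{\varepsilon^3},\ \ \frac{(\Delta\gamma\sigma^2)^{2/3}}{\varepsilon^{8/3}}\vee\frac{\Delta(\alpha\gamma^2\sigma^6)^{1/4}}{\varepsilon^{13/4}}\right\}.
$$

The first two entries of the minimum are the rates of Families 1 and 3. The third comes from correcting the gradient with a periodically refreshed Hessian. By the lower bound, there is no better fourth strategy.

### 5.3 Order $q$: Higher-Order Corrections

**Corollary 5.3.** Let $q\ge2$. Fix positive $\Delta,\sigma_1,\dots,\sigma_q,L_1,\dots,L_{q-1}$ and a value of $L_q$, and let $\varepsilon\to0$.

(a) If $L_q=0$, the complexity is $\tilde\Theta(\varepsilon^{-3+3^{1-q}})$. This is also the complexity for polynomials of degree at most $q$. The same rate holds for $L_q>0$ if $\nabla^{q+1}f$ is Lipschitz with a fixed constant and is returned exactly.

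(b) If $L_q>0$, the complexity is
$$
\tilde\Theta\Big(\frac{\Delta}{\varepsilon^3}\min_{1\le r<q}\ (\sigma_r\sigma_{r+1})^{3^{1-r}}\prod_{j<r}\sigma_j^{4/3^j}\Big).
$$

For $q=3$, the coefficient in (b) is $\min\{\sigma_1\sigma_2,(\sigma_1^4\sigma_2\sigma_3)^{1/3}\}$. When $\sigma_1\sigma_3<\sigma_2^2$, it lies strictly between the coefficient $\sigma_1^{3/2}\sigma_3^{1/2}$ in (1) and the Family 3 coefficient $\sigma_1\sigma_2$.

**Proposition 5.4 (Infeasible Queries).** Suppose $f$ is a polynomial of degree at most $q$ satisfying Assumption 2.1, and $G_1$ is available on all of $\mathbb R^d$ with noise level $\sigma_1\ge\varepsilon$. Then $C(\sigma_1^2+L_1\Delta)/\varepsilon^2$ gradient calls find an $\varepsilon$-stationary point of $(\dagger)$ with probability at least $2/3$.

## 6 Conclusion

On convex domains, a stack of periodically reset estimators uses stochastic derivatives optimally, up to a logarithm and an additive $O(\varepsilon^{-2})$ term. The reset distances follow a cubic recursion, which explains the powers of three in the rates. The same recursion identifies when the zeroth- and second-order corrections of [1] can be improved, and by how much.

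## References

[1] Z. Luo, A. Upadhyay, M. B. Sahin, S. B. Moon, A. Makur, A. Hashemi. Unified high-probability analysis of stochastic variance-reduced estimation. arXiv:2605.15388, 2026.

[2] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, K. Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. COLT, 2020.

[3] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[4] A. Sadiev, P. Richtárik, I. Fatkhullin. Second-order optimization under heavy-tailed noise: Hessian clipping and sample complexity limits. arXiv:2510.10690, 2025.

[5] A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML, 2020.

[6] A. Juditsky, A. Nemirovski. Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813, 2008.

[7] K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.

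[8] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[9] H. Tran, A. Cutkosky. Better SGD using second-order momentum. NeurIPS, 2022.

[10] M. Zhang, Z. Shen, A. Mokhtari, H. Hassani, A. Karbasi. One sample stochastic Frank–Wolfe. AISTATS, 2020.

[11] E. M. Chayti, M. Fakhouri. RanSOM: Second-order momentum with randomized scaling for constrained and unconstrained optimization. arXiv:2602.06824, 2026.

[12] R. Gower, N. Le Roux, F. Bach. Tracking the gradients using the Hessian: A new look at variance reducing stochastic methods. AISTATS, 2018.

[13] D. Zhou, P. Xu, Q. Gu. Stochastic variance-reduced cubic regularized Newton methods. ICML, 2018.

[14] E. M. Chayti, N. Doikov, M. Jaggi. Improving stochastic cubic Newton with momentum. arXiv:2410.19644, 2024.

[15] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

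[16] W. Wu et al. Matching upper and lower bounds for higher-order nonconvex finite-sum optimization. arXiv:2609.28202, 2026.

[17] A. Shyam, B. Bullins. On the limits of biased derivative information for nonconvex stochastic optimization. arXiv:2606.19553, 2026.

[18] Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.

## Appendices

- Appendix A establishes the tensor estimates.
- Appendices B and C prove the upper and lower bounds of Main Theorem 4.1.
- Appendix D proves the results of Section 5.
- Appendix E discusses related work.

## A Tensor Norms and Concentration

**Lemma A.1.** For orders one and two, $\|A\|=|A|$. For every symmetric tensor of order $j\ge2$, $\|A[u]\|\le\|A\|\|u\|$.

*Proof.* The first claim follows from $|\operatorname{Sym}Z|\le|Z|$ for matrices.

For the second, write $A=\operatorname{Sym}Z$ and let $Z_k$ be the contraction of slot $k$ with $u$. Then $A[u]=\operatorname{Sym}(j^{-1}\sum_kZ_k)$. For $k\ge2$, the unfolding of $Z_k$ is that of $Z$ multiplied by a matrix of norm $\|u\|$. For $k=1$, the Frobenius norm of $Z_1$ is at most $|Z|\|u\|$. In both cases $|Z_k|\le|Z|\|u\|$. ∎

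Say that an adapted sequence $(Y_k)$ has *proxy* $\Sigma$ if $\mathbb E[\exp(\|Y_k\|^2/\Sigma^2)\mid\mathcal F_{k-1}]\le2$. Proxies add under sums, by the triangle inequality for Orlicz norms. We use two known facts.

- A martingale difference sequence with proxy $\Sigma$ in a $\kappa$-smooth normed space satisfies $\|\sum_{k\le n}Y_k\|\le(\sqrt\kappa+\sqrt{3\ln(1/\delta)})\Sigma\sqrt n$ with probability at least $1-\delta$ ([1, Theorem B.2], following [6]).
- For $p\ge3$, the Schatten $p$-norm is $(p-1)$-smooth [6, 7].

**Lemma A.2.** A martingale difference sequence of symmetric tensors on $\mathbb R^d$ with proxy $\Sigma$ satisfies, with probability at least $1-\delta$,
$$
\Big\|\sum_{k\le n}Y_k\Big\|\le\Gamma(\delta)\Sigma\sqrt n,\qquad \Gamma(\delta)=2e\big(\sqrt{2+\ln d}+\sqrt{3\ln(1/\delta)}\big).
$$

*Proof.* Choose measurable lifts $Z_k$ with $\operatorname{Sym}Z_k=Y_k$ and $|Z_k|=\|Y_k\|$. The centered lifts $Z_k-\mathbb E[Z_k\mid\mathcal F_{k-1}]$ still symmetrize to $Y_k$. By Jensen's inequality they have proxy $2\Sigma$ in $|\cdot|$. Their unfoldings have rank at most $d$, so for $p=3+\ln d$ the Schatten $p$-norm lies between $|\cdot|$ and $e|\cdot|$. Apply the two facts above. ∎

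## B Proof of the Upper Bound

**Lemma B.1 (From Estimation to Stationarity).** Let $\eta\le\varepsilon/(4L_1)$ and $T\eta>4S$. If $\|v_t^{(1)}-\nabla f(w_t)\|\le\varepsilon/8$ for all $t<T$, then (2) stops within $T$ iterations at an $\varepsilon$-stationary point.

*Proof.* The minimum in (2) is at most zero. A step of length $\eta$ therefore gives
$$
f(w_{t+1})-f(w_t)\le-\frac{\varepsilon\eta}2+\frac{\varepsilon\eta}8+\frac{L_1\eta^2}2\le-\frac{\varepsilon\eta}4 ,
$$
so $T$ such steps are impossible. At a shorter step the ball constraint is inactive, and optimality gives $\operatorname{dist}(0,v_t^{(1)}+N_{\mathcal W}(w_{t+1}))\le\varepsilon/2$. Hence $\mathfrak r(w_{t+1})\le\varepsilon/2+\varepsilon/8+L_1\eta\le\varepsilon$. ∎

*Proof of Main Theorem 4.1(ii).*

**Step 1: Parameters.** Compute $\mu_j,\lambda_j$ from (3) at $\eta^\star$, and let $r$ be the least depth at which $\eta^\star$ is admissible. Use the frozen top if (F) holds, and the sampled top otherwise. Condition (S) fails at all smaller depths, so (4) and $\varepsilon\le\sigma_1$ give
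$$
\eta^\star\le\lambda_1\le\dots\le\lambda_r\le S .
$$
Run the method for at most $T$ iterations with $\eta=5S/T$ and $E_j=\lceil\lambda_j/(32\eta)\rceil$. Put $\Gamma=\Gamma(\delta/((q+1)T))$.

The hypothesis on $T$ ensures $\eta\le\eta^\star/(100\Gamma)^2$ and $\eta\le\varepsilon/(4L_1)$. Therefore
$$
E_j\eta\le\lambda_j/16,\qquad \Gamma\sigma_j\sqrt{\eta/\lambda_j}=\Gamma\mu_j\sqrt{\eta/\eta^\star}\le\mu_j/100.\tag{5}
$$
If $r<q$, the term $R/\varepsilon^2$ also ensures
$$
L_{r+1}\eta\le\sigma_r/S,\qquad L_r\eta\le\sigma_r\sqrt{\eta/S}\le\mu_r/100.\tag{6}
$$
Since $E_j\le T$, the number of calls is at most $T+\sum_jE_j\lceil T/E_j\rceil\le(2q+1)T$.

**Step 2: Concentration.** For the analysis, keep the iterates fixed after stopping. By Lemma A.2 and (5), a batch at level $j$ has error at most $\Gamma\sigma_j/\sqrt{E_j}\le\mu_j/16$, except with probability $\delta/((q+1)T)$.

For the sampled top, the innovations
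$$
\mathcal T_t^{(r)}-\big(\nabla^rf(w_t)-\nabla^rf(w_{t-1})\big)
$$
are martingale differences, by the fundamental theorem of calculus. Each consists of oracle noise with proxy $\sigma_{r+1}\eta$ and a quadrature error of norm at most $L_{r+1}\eta^2/2$. By (S) and (6), the total proxy is at most
$$
\eta(\sigma_{r+1}+L_{r+1}\eta)\le2\eta\sigma_r/\lambda_r .
$$
With the same exceptional probability, their sum since the last reset has norm at most $2\Gamma\sqrt{E_r}\,\eta\sigma_r/\lambda_r\le\mu_r/200$.

There are at most $(q+1)T$ events in all. They hold together with probability at least $1-\delta$.

**Step 3: Propagation through the stack.** Define
$$
m_t(w)=\sum_{k=1}^r\frac1{k!}v_t^{(k)}[w-w_t]^k,\qquad e_j=\max_{t<T}\ \max_{w\in[w_t,w_{t+1}]}\|\nabla^jm_t(w)-\nabla^jf(w)\|.
$$
For the frozen top, (F) gives $e_r\le\mu_r/16+L_rE_r\eta\le\mu_r/8$. For the sampled top, Step 2 and (6) give $e_r\le\mu_r/16+\mu_r/200+L_r\eta\le\mu_r/8$.

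Now let $j<r$. Between resets of level $j$ we have $v_t^{(j)}=\nabla^jm_{t-1}(w_t)$. The level-$j$ error is therefore continuous along the polygonal path between those resets. By Lemma A.1, its derivative with respect to arc length has norm at most $e_{j+1}$. Downward induction gives
$$
e_j\le\frac{\mu_j}{16}+E_j\eta\,e_{j+1}\le\frac{\mu_j}{16}+\frac{\lambda_j\mu_{j+1}}{128}\le\frac{\mu_j}8 .
$$
Thus $e_1\le\varepsilon/8$, and Lemma B.1 applies. ∎

## C Proof of the Lower Bound

We first construct an instance at unit scale.

**Proposition C.1.** Let $h,n,K$ be positive integers. Let $1=\Lambda_1\le\dots\le\Lambda_{h+1}$ be integers with $K\le\Lambda_{h+1}$, and put $\nu_j=(\Lambda_1\cdots\Lambda_{j-1})^{-1}$. There exist $C_0\ge2$ depending only on $h$, a polytope $\mathcal W\ni0$ in dimension at most $(2n\Lambda_{h+1})^{C_0}$, and a random instance $(f,G,w^*)$ such that:

(a) $f$ is a polynomial of degree at most $h+1$ with $f(0)=0$. On $\mathcal W$, $f\ge-K$ and $\|\nabla^jf\|\le C_0\nu_j$ for $2\le j\le h+1$.

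(b) $\mathfrak r(w)\ge1/C_0$ for every $w\in\mathcal W\setminus\{w^*\}$.

(c) For $1\le j\le h+1$, $G_j$ is unbiased and $\|G_j-\nabla^jf\|\le C_0\nu_j\sqrt{n\Lambda_j}$ almost surely.

(d) An algorithm making fewer than $nK$ calls outputs a feasible point within distance $1/2$ of $w^*$ with probability at most $1/10$.

The instance is a chain of $K$ stages, each hiding a key that locates the next stage. A derivative of order $j$ can see about $\Lambda_j$ stages ahead, but must observe a stage about $n\Lambda_j$ times to learn its key. Every order therefore advances by about one stage per $n$ calls.

### C.1 The Polytope and the Objective

**Codewords.** The integer $m$ is fixed in Section C.4. A Hamming ball of radius $m/4$ contains at most an $e^{-m/8}$ fraction of $\{0,1\}^m$, by Hoeffding's inequality. Greedy selection thus gives a code of distance at least $m/4$ and size $M\in[e^{m/8},2^m]$.

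Replace each bit by $(1,0)$ or $(0,1)$ and divide by $\sqrt m$. This yields a set $\mathcal C\subset\mathbb R^{2m}$ of $M$ nonnegative unit vectors with pairwise inner products at most $3/4$.

For $\mathbf z\in\mathcal C^h$, let $\bar{\mathbf z}\in\mathbb R^{2hm}$ be the concatenation divided by $\sqrt h$. These are unit vectors, and distinct tuples satisfy $0\le\langle\bar{\mathbf z},\bar{\mathbf z}'\rangle\le1-1/(4h)$.

**Domain.** For $1\le l\le h$, group the stages $1,\dots,K$ into consecutive blocks of length $\Lambda_l$. Stage $i$ lies in block $b_l(i)=\lceil i/\Lambda_l\rceil$. A point $w=(x,y)$ has coordinates
$$
x_{l,b,z}\in\mathbb R\quad(l\le h,\ 1\le b\le b_l(K),\ z\in\mathcal C),\qquad y_{i,\mathbf a}\in\mathbb R^{2hm}\quad(i\le K,\ \mathbf a\in\mathcal C^h).
$$
For $\mathbf a,\mathbf z\in\mathcal C^h$, let $V_{i,\mathbf a,\mathbf z}$ have $y_{i,\mathbf a}=\bar{\mathbf z}$ and $x_{l,b_l(i),z_l}=1$ for each $l$, with all other coordinates zero. Its norm is $\sqrt{h+1}$. Set
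$$
P_i=\operatorname{conv}\big(\{0\}\cup\{V_{i,\mathbf a,\mathbf z}\}_{\mathbf a,\mathbf z}\big),\qquad \mathcal W=P_1+\dots+P_K .
$$
Fix a public $c_0\in\mathcal C$ and define the constants $x_{l,0,z}=\Lambda_l\mathbb 1\{z=c_0\}$. On $\mathcal W$ all coordinates are nonnegative, and
$$
\sum_{\mathbf a}\|y_{i,\mathbf a}\|\le1,\qquad \sum_z x_{l,b,z}/\Lambda_l\le1.\tag{7}
$$

**Objective.** Draw keys $c_1,\dots,c_K$ independently and uniformly from $\mathcal C$. The *label* of a block is the key of its first stage, and block $0$ has label $c_0$.

At level $l$, let $z_l^i$ be the label of block $b_l(i)$ and let $a_l^i$ be the label of block $b_l(i)-1$. The tuples $\mathbf a^i,\mathbf z^i$ depend only on $c_1,\dots,c_i$. Note that $a_1^i=c_{i-1}$ and $z_1^i=c_i$.

A *table* is a family $\theta=(\theta_{\mathbf a})_{\mathbf a\in\mathcal C^h}$ of vectors in $\mathbb R^{2hm}$. Define
$$
f_i(w;\theta)=\sum_{\mathbf a}\langle\theta_{\mathbf a},y_{i,\mathbf a}\rangle\prod_{l=1}^h\frac{x_{l,b_l(i)-1,a_l}}{\Lambda_l},
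$$
which is linear in $\theta$. The true table $\theta_i$ equals $\bar{\mathbf z}^i$ at $\mathbf a^i$ and is zero elsewhere. Put
$$
f=-\sum_{i=1}^Kf_i(\cdot\,;\theta_i),\qquad V_i^*=V_{i,\mathbf a^i,\mathbf z^i},\qquad w^*=\sum_iV_i^* .
$$
Thus $f=-\sum_i\prod_{l=0}^h\phi_{i,l}$, with affine factors
$$
\phi_{i,0}=\langle\bar{\mathbf z}^i,y_{i,\mathbf a^i}\rangle,\qquad \phi_{i,l}=x_{l,b_l(i)-1,a_l^i}/\Lambda_l\quad(l\ge1).
$$
All factors take values in $[0,1]$ on $\mathcal W$. For affine functions $\psi_0,\dots,\psi_h$ we will use
$$
\nabla^j\prod_{l=0}^h\psi_l=j!\sum_{|J|=j}\Big(\prod_{l\notin J}\psi_l\Big)\operatorname{Sym}\bigotimes_{l\in J}\nabla\psi_l,\tag{8}
$$
where $J\subseteq\{0,\dots,h\}$ and the tensor factors are in increasing order.

### C.2 Smoothness and Stationary Points

*Proof of (a).* Only the derivative bound needs an argument. Set $\Lambda_0=1$ and $b_0(i)=i$. Write $\nabla\phi_{i,l}=u_{i,l}/\Lambda_l$. Then $\|u_{i,l}\|\le1$, and $u_{i,l}\perp u_{i',l}$ whenever $b_l(i)\ne b_l(i')$.

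Fix $J$ of size $j\ge2$, with two smallest elements $l_1<l_2$. Before symmetrization, the sum over $i$ of the $J$-terms in (8) unfolds as
$$
\Big(\prod_{l\in J}\Lambda_l^{-1}\Big)\,U D V^\top .
$$
Here $D$ is diagonal with entries in $[0,1]$, the columns of $U$ are $u_{i,l_1}$, and the columns of $V$ are $\bigotimes_{l\in J\setminus\{l_1\}}u_{i,l}$. Orthogonality between blocks bounds the spectral norms of $U$ and $V$ by $\sqrt{\Lambda_{l_1}}$ and $\sqrt{\Lambda_{l_2}}$. The unfolding therefore has norm at most
$$
\prod_{l\in J\setminus\{l_1,l_2\}}\Lambda_l^{-1}\le\nu_j .
$$
Sum over $J$. ∎

*Proof of (b).* Write $w=\sum_iw_i$, with each $w_i$ a convex combination of the points generating $P_i$. Let $i$ be the first stage at which $V_i^*$ has weight $1-\pi<1$. The direction $u=V_i^*-w_i$ satisfies $w+u\in\mathcal W$ and $\|u\|\le2\pi\sqrt{h+1}$.

The linear part of every factor $\phi_{i',l}$ is maximized over $P_i$ at $V_i^*$. Indeed, it vanishes on $P_i$ unless $(i',l)=(i,0)$, or $l\ge1$ and $b_l(i')-1=b_l(i)$. In the latter case $a_l^{i'}=z_l^i$. So no factor decreases along $u$.

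The factor $\phi_{i,0}$ increases along $u$ at rate at least $\pi/(4h)$. All earlier stages are at their true vertices, so $\phi_{i,l}(w)=1$ for $l\ge1$. Hence $\langle\nabla f(w),u\rangle\le-\pi/(4h)$. Normal vectors have nonpositive inner product with $u$, and therefore
$$
\mathfrak r(w)\ge\frac1{8h\sqrt{h+1}} .\qquad∎
$$

### C.3 An Oracle with Bounded Noise

Put $\rho=1/(20nK)$ and $\tau=\rho\nu_{h+1}/K$. With the convention $y_{K+1,\mathbf a}=0$, define the lists
$$
\mathcal L_i(w)=\Big\{z\in\mathcal C:\ \sum_{\mathbf a:\,a_1=z}\|y_{i+1,\mathbf a}\|+\sum_{l=1}^h\frac{x_{l,b_l(i),z}}{\Lambda_l}>\tau\Big\}.
$$
They do not depend on the keys, and $|\mathcal L_i(w)|\le(h+1)/\tau$ by (7). We say that $w$ *touches* stage $i$ if $c_i\in\mathcal L_i(w)$. Let $k(w)$ be the last stage touched, or $0$ if there is none.

Each scalar entry $\vartheta$ of a true table lies in $\{0,s\}$, where $s=(hm)^{-1/2}$. Let $A_j=8\sqrt{h(h+1)n\Lambda_j}$. An *order-$j$ copy* of the table replaces every entry independently by $\pm A_js$, with probabilities
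$$
\tfrac12\big(1\pm\vartheta/(A_js)\big).
$$
The copy is unbiased, and each of its vectors has norm $\sqrt2A_j$.

A call draws independent order-$j$ copies $\hat\theta_{j,i}$ of all the tables and a coin $\omega\sim\operatorname{Bernoulli}(\rho)$. With $k=k(w)$, it returns
$$
G_j=-\sum_{i\le k}\nabla^jf_i(w;\theta_i)-\sum_{k<i<k+2\Lambda_j}\nabla^jf_i(w;\hat\theta_{j,i})-\frac\omega\rho\sum_{i\ge k+2\Lambda_j}\nabla^jf_i(w;\theta_i).\tag{9}
$$
All sums are restricted to $1\le i\le K$.

*Proof of (c).* Unbiasedness follows from linearity in the table. The first sum in (9) has no noise.

**The third sum.** It is empty for $j=h+1$, so let $j\le h$ and $i\ge k+2\Lambda_j$. Stage $i-1$ is untouched, so $\phi_{i,0}\le\tau$. For $1\le l\le j$, the first stage of block $b_l(i)-1$ has index at least $i-2\Lambda_l+1>k$. It is untouched, so $\phi_{i,l}\le\tau$.

Thus $j+1$ factors are at most $\tau$, and every term in (8) retains one of them. The noise from the third sum is at most a constant times $K\tau/\rho=\nu_{h+1}\le\nu_j$.

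**The second sum.** Every vector of $\hat\theta_{j,i}-\theta_i$ has norm at most $3A_j$. It therefore suffices to prove
$$
\Big\|\sum_{i\in I}\nabla^jf_i(w;\zeta_i)\Big\|\le2^{h+2}j!\,\nu_j\tag{10}
$$
whenever $|I|\le2\Lambda_j$ and all $\|\zeta_{i,\mathbf a}\|\le1$. Apply (8) for each pair $(i,\mathbf a)$, and let $Z_J$ be the sum of the unsymmetrized $J$-terms. Put $\Pi_J=\prod_{l\in J}\Lambda_l^{-1}$. We show that $|Z_J|\le2\nu_j$.

If $0\notin J$, then $\Pi_J\le\nu_j/\Lambda_j$. The triangle inequality and (7) give
$$
|Z_J|\le\Pi_J\sum_{i\in I}\sum_{\mathbf a}\|y_{i,\mathbf a}\|\le2\nu_j .
$$

If $0\in J$, the term $(i,\mathbf a)$ occupies one column of the unfolding, in the rows belonging to $y_{i,\mathbf a}$. Distinct terms use disjoint rows. The columns are therefore orthogonal, and $|Z_J|$ is the largest column norm.

A column fixes $a_l$ for $l\in J\setminus\{0\}$. Summing over the remaining $a_l$ and using (7), each stage contributes norm at most $\Pi_J$ to that column. There are two cases.

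- If $1\in J$, the column determines the stage, and $\Pi_J\le\nu_j$.
- If $1\notin J$, at most $2\Lambda_j$ stages contribute, and $\Pi_J\le(\Lambda_2\cdots\Lambda_j)^{-1}=\nu_j/\Lambda_j$.

This proves (10). ∎

### C.4 The Information Bound

*Proof of (d).* Fix the algorithm's internal randomness. By padding with unused calls, we may assume that it produces $nK$ points, the last being its output.

**Step 1: A surrogate run.** For $1\le t\le nK$, put $k_t=\lceil t/n\rceil-1$. Use the same keys and copies as in the real run, but answer the query at time $t$ differently. Take $k$ to be the last touched stage among $1,\dots,k_t$, or $0$ if there is none, and omit the third sum in (9). Call the resulting points $\tilde w_t$.

The point $\tilde w_t$ is a function of the following data:

- the keys $c_1,\dots,c_{k_t}$;
- for each $t'<t$ and each $j$, the order-$j$ copies drawn at time $t'$ for stages $i<k_{t'}+2\Lambda_j$.

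The index set of these copies is deterministic. For a stage $i>k_t$, it contains at most $2n\Lambda_j$ order-$j$ copies, since the relevant times satisfy $i-2\Lambda_j<k_{t'}<i$.

**Step 2: Future keys are unpredictable.** Fix $t$ and $i>k_t$. Condition on $c_1,\dots,c_{i-1}$ and on all copies for stages before $i$. Then $\tilde w_t$ is a function of the collection $Y$ of available copies for stages $i,\dots,K$.

Let $P$ be the conditional law of $(c_i,Y)$. Let $Q$ be the law under which $c_i$ is uniform and all signs in $Y$ are fair, all independently. Then
$$
Q\big(c_i\in\mathcal L_i(\tilde w_t)\big)\le\frac{h+1}{\tau M}.\tag{11}
$$

The density $dP/dQ$ is an average over $c_{i+1},\dots,c_K$ of products of factors $1\pm\vartheta/(A_js)$. To expand its square, introduce a second key sequence $c'$ that agrees with $c$ through stage $i$ and is independent afterwards. Denote its tables by $\theta'$.

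Averaging over the fair sign of one entry gives
$$
1+\frac{hm\,\vartheta\vartheta'}{A_j^2}\le\exp\Big(\frac{hm\,\vartheta\vartheta'}{A_j^2}\Big).
$$
Since $\sum_{j=1}^{h+1}2n\Lambda_j\,hm/A_j^2=m/32$, we obtain
$$
\mathbb E_Q\Big(\frac{dP}{dQ}\Big)^2\le\mathbb E_{c,c'}\prod_{p=i}^K\exp\Big(\frac m{32}\langle\theta_p,\theta_p'\rangle\Big).
$$
The location of the nonzero vector in $\theta_p$ determines $c_{p-1}$. Hence
$$
\langle\theta_p,\theta_p'\rangle\le\mathbb 1\{c_{p-1}=c'_{p-1}\}.
$$
For $p\ge i+2$ these indicators are independent with mean $1/M$. Also $e^{m/32}\le M^{1/4}$. If $M^{3/4}\ge2K$, it follows that
$$
\mathbb E_Q\Big(\frac{dP}{dQ}\Big)^2\le M^{1/2}\big(1+M^{-3/4}\big)^K\le2M^{1/2}.
$$
By (11) and Cauchy–Schwarz, $\tilde w_t$ touches stage $i$ with probability at most $\sqrt{2(h+1)/\tau}\,M^{-1/4}$.

**Step 3: Returning to the real run.** We have $1/\tau\le20n\Lambda_{h+1}^{h+2}$. We can therefore choose $m=O_h(\log(2n\Lambda_{h+1}))$ so that
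$$
M^{3/4}\ge2K,\qquad nK^2\sqrt{2(h+1)/\tau}\,M^{-1/4}\le1/20 .
$$
The dimension is at most $hKM+2hmKM^h$, which obeys the stated bound.

With probability at least $19/20$, no $\tilde w_t$ touches a stage beyond $k_t$. With probability at least $19/20$, every coin $\omega$ is zero. On the intersection of these events, the real and surrogate runs coincide, by induction on $t$. Since $k_{nK}=K-1$, the output then does not touch stage $K$.

Finally, $w^*$ has $x_{1,K,c_K}=1$, and $\tau<1/2$. Every feasible point within distance $1/2$ of $w^*$ therefore touches stage $K$. ∎

### C.5 Proof of Main Theorem 4.1(i)

Compute (3) at $\eta=2\eta^\star$, which is not admissible at any depth. Let $h\in\{0,\dots,q\}$ be maximal with $\lambda_1,\dots,\lambda_h\le S$. Both (F) and (S) fail at every depth $r\le h$. Together with (4), this gives
$$
\mu_{r+1}<L_r\quad(r\le h),\qquad \lambda_1\le\dots\le\lambda_h\le S.\tag{12}
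$$
If $h<q$, then $\lambda_{h+1}>S$. If $L_q=0$, then (12) forces $h<q$.

Take $C_0$ large enough for all $h\le q$, and set
$$
B=2C_0^2,\qquad n=\Big\lfloor\frac{\sigma_1^2}{8B^2\varepsilon^2}\Big\rfloor,\qquad K=\Big\lfloor\frac S{2C_0B\lambda_1}\Big\rfloor .
$$
We have $n\ge1$ because $\varepsilon\le c\sigma_1$. By (3),
$$
\frac{N^\star}2=\frac S{\lambda_1}\cdot\frac{\sigma_1^2}{\varepsilon^2}.\tag{13}
$$

**Case 1: $K=0$.** By (13), it suffices to prove a bound of order $\sigma_1^2/\varepsilon^2$. Take $\mathcal W=[0,S/2]$, $w_0=0$ and $f(w)=\pm2\varepsilon w$. Let $G_1\in\{\pm\sigma_1/4\}$ have the correct mean, and let all higher responses be zero.

Each instance has a single $\varepsilon$-stationary point, and these are opposite endpoints. The Kullback–Leibler divergence per call is $O(\varepsilon^2/\sigma_1^2)$. Pinsker's inequality gives the bound.

**Case 2: $K\ge1$.** Then $h\ge1$. Apply Proposition C.1 with
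$$
\Lambda_l=\lceil\lambda_l/\lambda_1\rceil\quad(l\le h),\qquad \Lambda_{h+1}=\lceil S/\lambda_1\rceil .
$$
Put $\ell=B\lambda_1$ and consider
$$
\tilde f(w)=2C_0\varepsilon\ell\,f(w/\ell)\quad\text{on }\ell\mathcal W,\qquad w_0=0 .
$$
Scale the oracle accordingly, and return zero for orders above $h+1$. The initial gap is at most $2C_0\varepsilon\ell K\le\Delta$. The residual is at least $2\varepsilon$ everywhere except at $\ell w^*$.

Since $\Lambda_l\lambda_1\ge\lambda_l$ for $l\le h$, we have $\varepsilon\lambda_1^{1-j}\nu_j\le\mu_j$ for $j\le h+1$. By (a) and (12),
$$
\|\nabla^j\tilde f\|\le B^{2-j}\mu_j\le L_{j-1}\qquad(2\le j\le h+1).
$$
Higher derivatives vanish, so Assumption 2.1 holds by Lemma A.1.

For $j\le\min\{q,h+1\}$ we have $\Lambda_j\le2\lambda_j/\lambda_1$. Using (c) and $\mu_j^2\lambda_j=\eta\sigma_j^2$, the scaled noise is at most
$$
B\mu_j\sqrt{2n\lambda_j/\lambda_1}=B\sqrt{2n}\,\frac{\varepsilon\sigma_j}{\sigma_1}\le\frac{\sigma_j}2 .
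$$
Assumption 2.2 follows from $e^{1/4}\le2$.

By (13), $nK>cN^\star$ and the dimension is at most $(N^\star)^C$. Averaging in (d) shows that each algorithm with fewer than $nK$ calls succeeds with probability at most $1/10$ for some fixed choice of keys. ∎

**Remark C.2 (Projected Gradient Mapping).** Let $w^+$ be the projection of $w-\nabla f(w)/L_1$ onto the domain, and put $\mathcal G(w)=L_1(w-w^+)$. The standard inequalities are $\|\mathcal G(w)\|\le\mathfrak r(w)$ and $\mathfrak r(w^+)\le2\|\mathcal G(w)\|$. The first transfers the upper bound.

For the lower bound, suppose $\|\mathcal G(w)\|\le\varepsilon/2$. In Case 2 this forces $w^+=\ell w^*$, and (12) gives $\|w-\ell w^*\|\le\varepsilon/(2L_1)\le\ell/2$. So (d) still applies. In Case 1 the two solution sets remain disjoint when $2\varepsilon^2<L_1\Delta$. Under that condition, the lower bound also holds for this criterion.

## D Proofs for the Instantiations

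*Proof of Corollaries 5.1 and 5.2.* Write $N=S/\eta$. The recursion gives
$$
\lambda_1=\frac{\eta\sigma^2}{\varepsilon^2},\qquad \mu_2=\frac{\varepsilon^3}{\eta\sigma^2},\qquad \lambda_2=\frac{\eta^3\gamma^2\sigma^4}{\varepsilon^6},\qquad \mu_3=\frac{\varepsilon^9}{\eta^4\gamma^2\sigma^6}.
$$
The conditions in Definition 3.1 translate as follows.

| Condition | Equivalent bound |
|---|---|
| $\lambda_1\le S$ | $N\ge\sigma^2/\varepsilon^2$ |
| (F) at depth 1 | $N\ge\Delta L\sigma^2/\varepsilon^4$ |
| (S) at depth 1 | $N\ge\Delta\gamma\sigma/\varepsilon^3$ |
| $\lambda_2\le S$ | $N\ge(\Delta\gamma\sigma^2)^{2/3}/\varepsilon^{8/3}$ |
| (F) at depth 2 | $N\ge\Delta(\alpha\gamma^2\sigma^6)^{1/4}/\varepsilon^{13/4}$ |

Minimize over the available alternatives. ∎

*Proof of Corollary 5.3.* By (4), $\lambda_j$ is a fixed positive multiple of $\lambda_1^{3^{j-1}}$. Condition (S) thus forces $\lambda_1=O(1)$. When $L_r>0$, condition (F) reads $\lambda_1\cdots\lambda_r\le\varepsilon/L_r$ and forces $\lambda_1\to0$.

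(a) If $L_q=0$, then (F) is automatic at depth $q$. For small $\varepsilon$ the optimum has $\lambda_q=S$, so $\lambda_1=\Theta(\varepsilon^{-3^{1-q}})$. Substitute into $N^\star=\Delta\sigma_1^2/(\lambda_1\varepsilon^3)$.

For an exact derivative of order $q+1$, apply the upper bound at order $q+1$ with the valid noise bound $\sigma_{q+1}=\sigma_q/S$. Then (S) holds at depth $q$ whenever $\lambda_q\le S$, and $R$ does not involve $\sigma_{q+1}$. The hard polynomials of degree $q$ still give the lower bound, since that derivative is zero for them.

(b) For small $\varepsilon$ the optimum uses (S), and the conditions $\lambda_j\le S$ are inactive. Put $s_j=\sigma_j^2/\lambda_j$. Then (4) reads $s_j=\sigma_j^{4/3}s_{j+1}^{1/3}$, and (S) at depth $r$ reads $s_r\ge\sigma_r\sigma_{r+1}$. Since $S/\eta=\Delta s_1/\varepsilon^3$, unrolling and minimizing over $r$ gives the formula.

In both parts, $R/\varepsilon^2=o(N^\star)$. ∎

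*Proof of Proposition 5.4.* Run (2) with $\eta=\varepsilon/(4L_1)$ and $T=\lfloor4S/\eta\rfloor+1$. A batch of size $O(\sigma_1^2/\varepsilon^2)$ estimates $\nabla f(w_0)$ within $\varepsilon/16$ with probability at least $0.9$.

For a step in the unit direction $u$, the map $g(s)=\nabla f(w_t+su)$ is a polynomial of degree at most $q-1$. Take one gradient sample at each of $s=0,D,\dots,(q-1)D$, where $D\ge\eta$, and let $\hat g$ be the interpolating polynomial. Add $\hat g(\eta)-\hat g(0)$ to the gradient estimate.

By the Lagrange formula, the expected error of this increment is at most $C\sigma_1\eta/D$. For large $D$, Markov's inequality bounds the total error of all increments by $\varepsilon/16$ with probability at least $0.9$. Lemma B.1 completes the proof. ∎

## E Related Work

**Variance-reduced estimation.** Periodic resets with recursive corrections follow SPIDER [8]. Sampled Hessians serve as corrections in [2, 9], and evaluating them at a random point of the step removes the bias [10, 4, 11]. The framework of [1] separates the correction from the reset mechanism and permits general targets. Each level of $(*)$ uses that design. The two-point differences of its Family 2 need an additional assumption on the noise and are outside our model.

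**Corrections from stored curvature.** A stored Hessian has been used as a control variate for gradients [12, 13], and Hessian estimates have been maintained by momentum [14]. The depth-two stack rests on these ideas. Our contribution is the allocation (3) at every depth and the proof that no algorithm improves on it.

**Lower bounds.** The closest results are [2, 3, 4], which establish the exponents $4$, $7/2$ and $3$ for unconstrained problems under bounded variance. Recent higher-order bounds treat finite sums with exact component derivatives [16] and biased derivative oracles [17]. We know of no earlier result that gives the minimax dependence on the noise and smoothness profile for feasible queries, or the polynomial hierarchy.

**Proof techniques.** Chains of hidden coordinates and progress-dependent oracles come from [15, 3]. The codewords come from the Gilbert–Varshamov construction, and the second-moment calculation is a standard tool in signal detection [18]. The new elements are the multilinear chain with nested counters and the noise layout behind (10), which hides every possible key while remaining bounded in norm.

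**Future directions.** We have not optimized the coefficient $R$, and we do not know whether the factor $\log d$ is necessary. At depths three and above, our upper bound uses the unfolding norm. It remains open whether injective-norm assumptions suffice there.
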